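\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SP}{\textsf{SP}}
\newcommand{\FP}{\textsf{FP}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Markov Chain Choice Is the Boundary of Tractable Profit Maximization over Multiple Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the multinomial logit (MNL) and Markov chain (MC) choice models, choosing prices and other product attributes to maximize profit is a convex problem, even with attribute bounds and resource constraints. We determine all choice models for which this is so. For any continuously differentiable model of substitutable products, three properties are equivalent: the problem is always convex in market shares, local maxima are always global, and constant attributes are always optimal in the stationary fluid problem. They hold if and only if the model is a Markov chain in which a product can be rejected for several reasons, each with convex odds and its own transition probabilities. This class strictly contains the usual MC model, and we give a convex program for all of it. Under every fixed model outside the class, the fluid problem is NP-hard to approximate within some constant factor, even if capacities may be slightly exceeded. In particular, unless P${}={}$NP, MNL is the only smooth additive random utility model with full support and at least two products for which pricing with bounds and resource constraints is tractable.
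\end{abstract}

\section{Introduction}

Suppose that a seller sets the price, the delivery time, the cancellation fee, and other attributes of each product that it offers. Each attribute trades demand against profit margin and must stay within given bounds. Sales may also draw on limited resources. \citet{KS20} formulated this as a static problem \SP{} and a multi-period fluid problem \FP{}, and reduced both to convex conic programs under the MNL and MC models. For the nested logit model their reduction requires extra conditions on the attributes and their bounds.

Their work leaves open how far tractability extends. Someone who has fitted another model, parametric or not, would want to know the following:
\begin{itemize}
\item Does a change of variables make the problem convex?
\item If not, can a local search at least be trusted?
\item When nothing changes over time, is it enough to hold the attributes constant?
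\item Is there an efficient algorithm of any kind for the problem with resources?
\end{itemize}

In this paper we show that the four questions, asked for all margins, bounds and capacities, have the same answer (assuming P${}\neq{}$NP for the last one). The answer is yes exactly for what we call \emph{convex Markov chain} (CMC) models. In such a model a customer who inspects a product either buys it or rejects it for one of several reasons. The odds of each reason are convex in a group of attributes, and the reason determines the distribution of the next product inspected. Theorem~\ref{thm:main} gives the characterization, and Theorem~\ref{thm:hard} shows that every other model is hard. Theorem~\ref{thm:rum} specializes the results to ordinary pricing under random utility, where only MNL remains. Thus the Markov chain, which was introduced as a convenient approximation to choice behavior, is forced by tractability.

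Three difficulties separate these results from model-by-model analyses. First, we assume no functional form and no utility index, so the chain has to be constructed from the optimization property alone. We do this by showing that, after a projective change of coordinates, the attributes move the market shares along parallel lines. Second, with several attributes per product, market shares do not determine attributes. A bad local maximum could therefore be invisible in the space of market shares, and we have to prove that it can be made visible. Third, the hardness proof cannot encode anything in the choice model, which is fixed, arbitrary, and may have only two products.

Section~\ref{sec:lit} reviews earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:remarks} gives examples and describes the scope of the results. All proofs are in the appendix.

\section{Related Literature}
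\label{sec:lit}

\emph{\underline{Convexity in Market Shares}:} MNL profit is not concave in prices \citep{HM96}, but it is concave in market shares \citep{SX07,DKT09}. Similar results hold for attraction models \citep{KLP14} and, with restrictions on price sensitivities, for nested logit \citep{LH11} and generalized extreme value models \citep{ZRT18}. \citet{DST19} added prices to the MC model of \citet{BGG16}. The closest work is \citet{KS20}, together with \citet{KS22}, who show that constant prices are optimal under an MC model. These papers give sufficient conditions. We know of no earlier necessary condition covering all models. Our convex program takes two devices from \citet{KS20}: multiplying attributes by market shares, and adding an upper bound that keeps the relaxation exact. It combines them with the flow variables of Markov decision processes \citep{Manne60}.

\emph{\underline{Local Maxima and Hardness}:} Negative results concern particular families. Price bounds can destroy unimodality under nested logit \citep{RRT15}, and concavity in market shares fails under mixed logit \citep{LWMK19}. Recent global methods for constrained pricing under these models have complexity bounds exponential in the number of segments or nests \citep{PM26a,PM26b}. Pricing is NP-hard with independent discrete valuations \citep{CDPSY14}, and on a price grid under a mixture of two logits \citep{ZHT26}. In those reductions the choice model is part of the input.

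\emph{\underline{Converse Theorems}:} Our classification is modeled on dichotomy theorems for constraint satisfaction \citep{Schaefer78,TZ16}. The principle that one nonconvex constraint, combined with linear constraints, yields hardness appears in \citet{BJO12}. Our parallel-lines argument is a relative of the classical fact that a function with straight but nonparallel level sets cannot be concavified \citep{Fenchel53,Reny13}. The last step of Theorem~\ref{thm:rum}, from independence of irrelevant alternatives to logit, is also classical \citep{Luce59,McFadden81}.

\section{Tractability of Attribute Optimization}
\label{sec:main}

Let $\J=\{1,\dots,J\}$ be the set of products. Product $j$ has a nonempty finite set $\K_j$ of attributes. These sets are disjoint, and their union is $\K$. Attribute vectors lie in a box $Y=[\underline y,\overline y]\subset\R^{\K}$ with $\underline y_k<\overline y_k$ for all $k$. A \emph{choice model} is a map $P:Y\to\R^J$, where $P_j(y)$ is the probability that a customer buys product $j$. We assume throughout that:
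\begin{enumerate}
\item $P$ is continuously differentiable and $P>0$.
\item $P_j$ is strictly decreasing in $y_k$ for every $k\in\K_j$.
\item If $y$ is obtained from $\underline y$ by raising one attribute $k\in\K_j$, then $P_i(y)\ge P_i(\underline y)$ for all $i\ne j$, and $\sum_iP_i(y)<\sum_iP_i(\underline y)$.
\end{enumerate}
Assumption~3 says that the products are substitutes for each other and for not buying. We need it only at the corner $\underline y$.

An instance of the static problem consists of a closed box $B\subset Y$, slopes $\phi\in\R^{\K}$ with $\phi>0$, and costs $\psi\in\R^J$. The lower and upper bounds of an attribute may coincide. The problem is
\begin{equation}
\max_{y\in B}\quad \Pi(y):=\sum_{j\in\J}\Big(\sum_{k\in\K_j}\phi_ky_k-\psi_j\Big)P_j(y). \tag{\SP}
\end{equation}
The expression in parentheses is the \emph{margin} of product $j$.

In the fluid problem, period $t=1,\dots,T$ has $\lambda_t>0$ expected arrivals and its own data $(B_t,\phi_t,\psi_t)$, with profit function $\Pi_t$. A sale of product $j$ in period $t$ uses $a_{rjt}\ge0$ units of resource $r\in\mathcal R$, whose capacity is $b_r$:
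\begin{align}
\max_{y_t\in B_t}\quad&\sum_{t}\lambda_t\Pi_t(y_t) \tag{\FP}\\
\text{s.t.}\quad&\sum_t\lambda_t\sum_{j}a_{rjt}P_j(y_t)\le b_r\qquad\forall\ r\in\mathcal R.\nonumber
\end{align}
The dependence of $a_{rjt}$ on $t$ lets the periods represent different markets of a network. In the formulation of \citet{KS20}, it corresponds to each period selling its own copies of the products. An instance is \emph{stationary} if only $\lambda_t$ depends on $t$.

\subsection{\SP{} and \FP{} under the CMC Model}

A \emph{convex Markov chain model} is specified by:
\begin{itemize}
\item a vector $\theta\in\R^J$ with $\theta>0$, and a partition $\G_j$ of each $\K_j$ into groups;
\item for each group $g$, a vector $\rho_g\in\R^J$ with $\rho_g\ge0$ and $\sum_i\rho_{gi}\le1$;
\item for each group $g$, a continuous, nonnegative, convex function $\omega_g$ of $y_g:=(y_k,\,k\in g)$ that is strictly increasing in each coordinate.
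\end{itemize}
With $e_j$ the $j$th unit vector, the choice probabilities are defined by
\begin{equation}
M(y)P(y)=\theta,\qquad\text{where column $j$ of $M(y)$ is}\quad e_j+\sum_{g\in\G_j}\omega_g(y_g)(e_j-\rho_g).
\label{eq:cmc}
\end{equation}
The matrix $M(y)$ is strictly diagonally dominant by columns, so the solution is unique.

To interpret \eqref{eq:cmc}, let a customer begin at product $j$ with probability $\theta_j$. At product $j$, the odds of rejecting it for reason $g\in\G_j$ rather than buying it are $\omega_g(y_g)$. After such a rejection she moves to product $i$ with probability $\rho_{gi}$, and otherwise leaves. With one group per product this is the MC model of \citet{DST19}, with purchase probabilities $Q_j=1/(1+\omega_j)$. \citet{KS20} use $\omega_j=\exp(\sum_{k\in\K_j}\beta_ky_k-\alpha_j)-1$.

For a box $B=[y^{\rm lo},y^{\rm hi}]$, let $\mathcal S(B)$ be the set of $(d,u,w)$ with $d>0$ and
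\begin{subequations}
\begin{align}
&d_j+\sum_{g\in\G_j}w_g=\theta_j+\sum_{i\in\J}\sum_{g\in\G_i}\rho_{gj}w_g&&\forall\ j\in\J,\label{eq:flow}\\
&d_j\,\omega_g(u_g/d_j)\le w_g\le d_j\,\omega_g(y_g^{\rm hi})&&\forall\ j\in\J,\ g\in\G_j,\label{eq:persp}\\
&y_k^{\rm lo}d_j\le u_k\le y_k^{\rm hi}d_j&&\forall\ j\in\J,\ k\in\K_j.
\end{align}
\end{subequations}
This set is convex, because the perspective of a convex function is convex. We obtain the convex program
\begin{align}
\max_{(d_t,u_t,w_t)\in\mathcal S(B_t)}\quad&\sum_t\lambda_t(\phi_t\cdot u_t-\psi_t\cdot d_t)\tag{$\mathsf{FP^{CMC}}$}\label{eq:convex}\\
\text{s.t.}\quad&\sum_t\lambda_t\sum_ja_{rjt}d_{jt}\le b_r\qquad\forall\ r\in\mathcal R.\nonumber
\end{align}

\begin{lemma}
\label{lem:lift}
Let $P$ be a CMC model. Every $y\in B$ gives a point of $\mathcal S(B)$ with $d=P(y)$ and $\phi\cdot u-\psi\cdot d=\Pi(y)$. Every point of $\mathcal S(B)$ gives a $y\in B$ with $P(y)=d$ and $\Pi(y)\ge\phi\cdot u-\psi\cdot d$. Hence \FP{} can be solved by solving \ref{eq:convex}.
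\end{lemma}

\subsection{\SP{} under a General Choice Model}

We say that a continuous function $f$ has a \emph{valley} on a box $B$ if there are a coordinate $k$, a number $c$, and points $y',y''\in B$ such that
\[
y'_k<c<y''_k\qquad\text{and}\qquad\min\{f(y'),f(y'')\}>\max\{f(y):y\in B,\ y_k=c\}.
\]
An instance of \SP{} has a valley if $\Pi$ has one on $B$. The next two lemmas are the core of the paper.

\begin{lemma}
\label{lem:rigid}
If no instance of \SP{} has a valley, then $P$ is a CMC model.
\end{lemma}

\begin{lemma}
\label{lem:twin}
Suppose that some instance of \SP{} has a valley. Then there are rational points $y^0,y^1\in Y$, a product $j$, a constant $\kappa>0$, and an instance on the box $B$ spanned by $y^0$ and $y^1$, such that $P_j(y^0)<P_j(y^1)$, $\Pi(y^0)=\Pi(y^1)=:\Pi^*$, and
\begin{equation}
\Pi(y)\le\Pi^*-\kappa\dist(y)\quad\forall\ y\in B,\qquad\text{where }\dist(y):=\min_{i=0,1}\|y-y^i\|_1.
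\label{eq:sharp}
\end{equation}
\end{lemma}

Together, the three lemmas give the characterization.

\begin{theorem}
\label{thm:main}
For a choice model $P$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $P$ is a CMC model.
\item[(b)] Every instance of \SP{} is convex in market shares, that is, $\{(P(y),\pi):y\in B,\ \pi\le\Pi(y)\}$ is a convex set.
\item[(c)] In every instance of \SP{}, every local maximum is a global maximum.
\item[(d)] Every feasible stationary instance of \FP{} has an optimal solution with $y_1=\dots=y_T$.
\end{enumerate}
\end{theorem}

\begin{remark}
Market shares are not an arbitrary choice of variables here. Outside the CMC class, Lemmas~\ref{lem:rigid} and~\ref{lem:twin} give an instance with exactly two optimal solutions. No convex program, in any variables, has an optimal set that maps continuously onto two points.
\end{remark}

\subsection{\FP{} under a General Choice Model}

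We now fix $P$, and regard the remaining data of \FP{} as a rational input. Consider feasible instances whose margins are nonnegative on the boxes $B_t$. An \emph{$\varepsilon$-solution} is a list of vectors $y_t\in B_t$ that uses at most $(1+\varepsilon)b_r$ units of each resource $r$ and earns at least $1-\varepsilon$ times the optimal value.

\begin{theorem}
\label{thm:hard}
Fix a choice model $P$.
\begin{enumerate}
\item If $P$ is a CMC model, then for every $\varepsilon>0$ there is a polynomial-time algorithm that finds an $\varepsilon$-solution of \FP{}.
\item If $P$ is not a CMC model, then there is an $\varepsilon>0$ for which finding an $\varepsilon$-solution is NP-hard. This holds even if all margins are positive, $\lambda_t=1$, $a_{rjt}\in\{0,1\}$, each resource is used in two periods, and each period uses at most four resources.
\item Suppose that $P$ is not a CMC model and that, for each fixed rational $y$, $P(y)$ can be computed to accuracy $2^{-n}$ in time polynomial in $n$. Then, even for stationary instances with one resource, it is NP-hard to compute the optimal value to within some fixed additive error.
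\end{enumerate}
\end{theorem}

Unless P${}={}$NP, the existence of an approximation scheme for \FP{} is therefore a fifth equivalent statement in Theorem~\ref{thm:main}.

\subsection{\SP{} and \FP{} under Random Utility Models}

Finally, let the price $y_j$ be the only attribute of product $j$. In an \emph{additive random utility model}, a customer draws a vector of valuations $\xi\in\R^J$ and buys the product with the largest surplus $\xi_j-y_j$, if that surplus is positive. Suppose that $\xi$ has a density and full support, and that $P$ is continuously differentiable on $\R^J$. Then Assumptions~1--3 hold on every box $Y$. We call an instance a \emph{pricing instance} if all slopes $\phi_k$ equal $1$.

\begin{theorem}
\label{thm:rum}
For such a model with $J\ge2$, exactly one of the following holds:
\begin{enumerate}
\item $P$ is an MNL model, $P_j(y)=e^{\alpha_j-\beta y_j}/(1+\sum_ie^{\alpha_i-\beta y_i})$ with $\beta>0$, and it is a CMC model on every box $Y$.
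\item There is a box $Y$ on which $P$ is not a CMC model. On this box, statements (b)--(d) of Theorem~\ref{thm:main} fail, and parts 2 and 3 of Theorem~\ref{thm:hard} apply, already for pricing instances. If $P$ is real analytic, this is true of every box $Y$.
\end{enumerate}
\end{theorem}

Probit models, nested logit models, and finite mixtures of MNL models are real analytic. Each of them that is not itself an MNL model is thus hard on every range of prices.

\section{Remarks}
\label{sec:remarks}

\emph{\underline{Attraction models and index models}:} Let $P_j=A_j/(1+\sum_iA_i)$, where $A_j>0$ is a strictly decreasing function of the attributes of product $j$ and $1/A_j$ is convex. Write $\bar A_j$ for its value at $\underline y$. Take one group per product, $\omega_j=\bar A_j/A_j-1$, and $\rho_j=\theta=P(\underline y)$. With $d=P$ and $w_j=\omega_jP_j$, both sides of \eqref{eq:flow} equal $\bar A_j/(1+\sum_iA_i)$. So these models, including MNL, are CMC models; compare \citet{DST19}.

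Suppose instead that a CMC model depends on $y$ only through indices $\sum_{k\in\K_j}\beta_ky_k$ with $\beta>0$. Then the proof of Lemma~\ref{lem:rigid} puts all attributes of a product in one group. The tractable index models are therefore exactly the MC models of \citet{DST19} with $1/Q_j$ convex.

\medskip\noindent
\emph{\underline{Examples on the two sides of the boundary}:}

\begin{example}
A pooled ride has price $y_1$ and waiting time $y_2$, and a private ride has price $y_3$, with $Y=[0,1]^3$. Customers who reject a price leave. Half of those who reject the wait try the private ride. With $\omega_k=e^{y_k}-1$,
\[
P_1=\frac{\theta_1}{e^{y_1}+e^{y_2}-1},\qquad P_2=e^{-y_3}\Big(\theta_2+\tfrac12(e^{y_2}-1)P_1\Big).
\]
Here \ref{eq:convex} is an exponential cone program. Starting from $y=0$, the attributes $y_1$ and $y_2$ move $P$ along different lines. This is impossible if both act through a single purchase probability $Q_1$, so the CMC class is strictly larger than the MC class.
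\end{example}

\begin{example}
Let $P_1=\frac14-y_1+\frac12y_2$ and $P_2=\frac14-y_2+\frac12y_1$ on $[0,\frac18]^2$. For $\phi=(1,\tau)$, the quadratic part of $\Pi$ is $-y_1^2+\frac{1+\tau}2y_1y_2-\tau y_2^2$, which is indefinite for small $\tau$. Since $P$ is affine and invertible, statement (b) fails. Hence even linear demand can be hard when margins have product-specific slopes.
\end{example}

\noindent
\emph{\underline{Scope of the results}:} The theorems quantify over all margins and bounds, so a model outside the class can still be tractable on a restricted family of instances. The nested logit results of \citet{LH11} and \citet{KS20} are of this kind. The instances that refute (c) may sell a product at a negative margin, whereas those in part 2 of Theorem~\ref{thm:hard} do not. We do not claim that \SP{} itself is NP-hard, and the constant $\varepsilon$ depends on $P$. Finally, \FP{} requires one attribute vector per period. If the seller may randomize within a period, then the linear program in Section~\ref{sec:proofhard} approximates the problem for any fixed model. In that setting, (b) says that the CMC models are exactly those under which randomization is never needed.

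\section{Conclusion}

We have classified the choice models under which profit maximization over multiple attributes is tractable. Convexity in market shares, reliability of local search, optimality of constant attributes and, if P${}\neq{}$NP, approximability of the fluid problem all single out the same class of Markov chain models. Beyond the models of \citet{KS20}, the class allows two things only: general convex rejection odds, and transitions that depend on the reason for rejection. It remains open how the best approximation ratio depends on the distance of a model from this class.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lift}}

\emph{Under a CMC model, $\mathcal S(B)$ is an exact relaxation.}

\begin{proof}
Given $y\in B$, set $d=P(y)$, $u_k=y_kd_j$ for $k\in\K_j$, and $w_g=\omega_g(y_g)d_j$ for $g\in\G_j$. This point, which we call the \emph{lift} of $y$, lies in $\mathcal S(B)$ and has objective value $\Pi(y)$.

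Conversely, let $(d,u,w)\in\mathcal S(B)$ and $g\in\G_j$. By \eqref{eq:persp} and continuity, some $y_g$ on the segment from $u_g/d_j$ to $y_g^{\rm hi}$ satisfies $\omega_g(y_g)=w_g/d_j$. The resulting $y$ lies in $B$ and satisfies
\begin{equation}
y_g\ge u_g/d_j,\qquad\omega_g(y_g)=w_g/d_j\qquad\forall\ j\in\J,\ g\in\G_j.
\label{eq:recover}
\end{equation}
Now \eqref{eq:flow} reads $M(y)d=\theta$, so $d=P(y)$. Since $\phi>0$, we get $\Pi(y)\ge\phi\cdot u-\psi\cdot d$. Both maps preserve market shares, and hence resource use.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}
\label{sec:proofrigid}

\emph{If no instance of \SP{} has a valley, then $P$ is a CMC model.}

\begin{proof}
A valley survives a small change in $\phi$ and the addition of a constant. Hence no function of the form
\begin{equation}
z_0+\sum_j\Big(z_j+\sum_{k\in\K_j}\phi_ky_k\Big)P_j(y),\qquad z\in\R^{J+1},\ \phi\ge0,
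\label{eq:test}
\end{equation}
has a valley on a box in $Y$.

\medskip\noindent
\emph{Step 1: Each attribute moves the market shares along a line.}
Let $y',y''$ differ in one attribute, and let $y$ lie strictly between them. If $P(y)$ were outside the segment $[P(y'),P(y'')]$, then some linear function would be smaller at $P(y)$ than at both endpoints. This would be a valley of \eqref{eq:test} with $\phi=0$ on the box $[y',y'']$. So $P$ maps every axis-parallel segment into a line, and it does so injectively by Assumption~2.

For each product $j$, define
\[
X^j(y):=\frac{(1,P(y))}{P_j(y)}\in\R^{J+1},
\]
with coordinates indexed by $0,\dots,J$. Along an axis-parallel segment, these vectors lie in a two-dimensional subspace and have $j$th coordinate $1$. Thus $X^j$ also maps the segment injectively into a line.

\medskip\noindent
\emph{Step 2: The attributes of product $j$ do not turn the lines of $X^j$.}
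Let $k\in\K_j$, and let $k'\ne k$ be an attribute of any product. Fix all other attributes, and write $X(\sigma,\tau)$ for $X^j$ at $y_k=\sigma$, $y_{k'}=\tau$. Fix $\tau_0\ne\tau_1$, and let
\[
D(\sigma):=X(\sigma,\tau_1)-X(\sigma,\tau_0)\ne0.
\]
We claim that the direction of $D(\sigma)$ does not depend on $\sigma$.

Let $\underline y_k<c<\overline y_k$, and let $z$ be orthogonal to $X(c,\tau_0)$ and $X(c,\tau_1)$. By Step~1, $z$ is orthogonal to $X(c,\tau)$ for all $\tau$. Put $\mu_i:=z\cdot\partial_\sigma X(c,\tau_i)$, and suppose that $\mu_0\ne\mu_1$. Replacing $z$ by $-z$ if necessary, we have $\alpha:=-(\mu_0+\mu_1)/2\ge0$. The function
\[
f(\sigma,\tau):=\alpha(\sigma-c)+z\cdot X(\sigma,\tau)
\]
vanishes when $\sigma=c$, and
\[
\partial_\sigma f(c,\tau_0)=\tfrac12(\mu_0-\mu_1)=-\partial_\sigma f(c,\tau_1)\ne0.
\]
Therefore $f$ is positive at some point with $\sigma<c$ and at some point with $\sigma>c$. It follows that $P_jf$ has a valley. But $P_jf=\alpha(y_k-c)P_j+z_0+\sum_{i\in\J}z_iP_i$ has the form \eqref{eq:test}, a contradiction.

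Hence $z\cdot D'(c)=0$ for every such $z$, so $D'(c)$ is a linear combination of $X(c,\tau_0)$ and $X(c,\tau_1)$. Its $j$th coordinate is $0$, so it is a multiple of $D(c)$. Thus $D/\|D\|_2$ has derivative zero, which proves the claim.

\medskip\noindent
\emph{Step 3: Construction of the chain.}
Let $\theta:=P(\underline y)$. Fix $j$, hold the attributes of all other products at their values in $\underline y$, and let
\[
W_j:=\frac{\theta-P(y)}{P_j(y)}.
\]
This is the image of $X^j$ under a fixed linear map. Let $k\in\K_j$. By Steps~1 and~2, all increments of $W_j$ caused by changing $y_k$ alone are multiples of one vector, whatever the values of the other attributes of $j$. Consider such an increment starting from $\underline y$, where $W_j=0$. By Assumptions~2 and~3, the vector can be written as $e_j-\rho_k$, with
\[
\rho_k\ge0,\qquad\rho_{kj}=0,\qquad\textstyle\sum_i\rho_{ki}<1.
\]

Put $k,k'\in\K_j$ in the same group $g$ if $\rho_k=\rho_{k'}$, and call the common vector $\rho_g$. If $k$ and $k'$ are in different groups, then $e_j-\rho_k$ and $e_j-\rho_{k'}$ are linearly independent. A mixed second difference of $W_j$ in $(y_k,y_{k'})$ is a multiple of both, so it vanishes. Therefore $W_j$ is additive across groups:
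\begin{equation}
W_j=\sum_{g\in\G_j}\omega_g(y_g)(e_j-\rho_g),\qquad\omega_g(y_g):=\frac{\theta_j}{P_j(y_g,\underline y_{\K\setminus g})}-1.
\label{eq:W}
\end{equation}
The formula for $\omega_g$ is read off from the $j$th coordinate. Each $\omega_g$ is continuously differentiable and strictly increasing, and it vanishes at $\underline y_g$. Define $M(y)$ from these data as in \eqref{eq:cmc}.

\medskip\noindent
\emph{Step 4: The chain reproduces $P$ on all of $Y$.}
We prove $M(y)P(y)=\theta$ by induction on the number of attributes with $y_k>\underline y_k$. If they all belong to one product $j$, then $M(y)P(y)=P(y)+P_j(y)W_j=\theta$ by \eqref{eq:W}.

Otherwise, choose such attributes $k\in\K_i$ and $k'\in\K_j$ with $i\ne j$. Let $p^{11}:=P(y)$. Let $p^{10}$, $p^{01}$ and $p^{00}$ be the values of $P$ after resetting $k'$, $k$, and both, respectively, to their values in $\underline y$. Let $M$ be the matrix at the last of these points. Raising $k$ adds a positive multiple $v$ of $e_i-\rho_k$ to column $i$. Raising $k'$ adds a positive multiple $v'$ of $e_j-\rho_{k'}$ to column $j$. The induction hypothesis at the three reset points gives
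\begin{equation}
M(p^{10}-p^{00})=-p_i^{10}v,\qquad M(p^{01}-p^{00})=-p_j^{01}v'.
\label{eq:ind}
\end{equation}
The vectors $v$ and $v'$ are linearly independent, because both have positive coordinate sums while $v_i>0\ge v'_i$. Write $\hat p:=(1,p)$. By \eqref{eq:ind}, the vectors $\hat p^{00},\hat p^{10},\hat p^{01}$ are linearly independent.

Step~2, applied to product $i$, shows that
\[
\frac{\hat p^{11}}{p_i^{11}}-\frac{\hat p^{10}}{p_i^{10}}\quad\text{is a multiple of}\quad\frac{\hat p^{01}}{p_i^{01}}-\frac{\hat p^{00}}{p_i^{00}}.
\]
So $\hat p^{11}$ is a linear combination of the three independent vectors, and the coefficient of $\hat p^{10}$ is $p_i^{11}/p_i^{10}$. In the same way, Step~2 for product $j$ shows that the coefficient of $\hat p^{01}$ is $p_j^{11}/p_j^{01}$. By coordinate $0$, the three coefficients sum to $1$. Hence
\[
p^{11}-p^{00}=\frac{p_i^{11}}{p_i^{10}}(p^{10}-p^{00})+\frac{p_j^{11}}{p_j^{01}}(p^{01}-p^{00}).
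\]
Multiplying by $M$ and using \eqref{eq:ind} and $Mp^{00}=\theta$, we get $Mp^{11}+p_i^{11}v+p_j^{11}v'=\theta$. This is $M(y)P(y)=\theta$.

\medskip\noindent
\emph{Step 5: The odds are convex.}
Fix $g\in\G_j$ and hold all attributes outside $g$ at their values in $\underline y$. For $\phi\ge0$, the function $\phi\cdot y_g-\omega_g(y_g)$ has no valley on any box. Otherwise, choose $R$ strictly between the two sides of the inequality defining the valley. Then
\[
\big(\phi\cdot y_g-\omega_g(y_g)-R\big)P_j=(\phi\cdot y_g+1-R)P_j-\theta_j
\]
is negative on the separating slice and positive at a point on each side, although it has the form \eqref{eq:test}.

We show by induction on the number of variables that any nondecreasing, continuously differentiable function $\omega$ on a box with this no-valley property is convex. The case of no variables is trivial. Write the variables as $(x,\tau)$ with $\tau\in\R$. Each $\omega(\cdot,\tau)$ inherits the property, and so is convex. Fix a point $(\bar x,\bar\tau)$, and let
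\[
\bar\phi:=\nabla_x\omega(\bar x,\bar\tau)\ge0,\qquad h(\tau):=\min_x\{\omega(x,\tau)-\bar\phi\cdot x\}.
\]
The function $h$ is nondecreasing. If it rose above one of its chords, whose slope is some $\beta\ge0$, then $\bar\phi\cdot x+\beta\tau-\omega(x,\tau)$ would have a valley in the coordinate $\tau$. So $h$ is convex, and $\bar\phi\cdot x+h(\tau)$ is a convex minorant of $\omega$. It equals $\omega$ at $(\bar x,\bar\tau)$, because $\omega(\cdot,\bar\tau)$ is convex. Since the point was arbitrary, $\omega$ is a pointwise maximum of convex functions, and hence is convex.

Steps~3--5 show that $P$ is a CMC model.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:twin}}
\label{sec:prooftwin}

\emph{A valley yields an instance with two sharp optimal solutions that have different market shares.}

\begin{proof}
Let $\Pi$ have a valley on a box $B'$ at $y_k=c$, where $k\in\K_j$. Let $R$ be the maximum of $\Pi$ on this slice, and let $B^-$ and $B^+$ be the parts of $B'$ with $y_k\le c$ and $y_k\ge c$. For small $\kappa>0$, the maximum of
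\[
H(y,y'):=\min\{\Pi(y),\Pi(y')\}-2\kappa\|y-y'\|_1
\]
over $B^-\times B^+$ exceeds $R$. Let $(x^0,x^1)$ attain it. Both points have profit above $R$, so $x^0_k<c<x^1_k$. Also $\Pi(x^0)=\Pi(x^1)$, since otherwise moving the more profitable point slightly toward the other would increase $H$.

Let $C$ be the box spanned by $x^0$ and $x^1$. Every $y\in C$ satisfies $\|y-x^0\|_1+\|y-x^1\|_1=\|x^0-x^1\|_1$. So for $y\in C\cap B^-$, the inequality $H(y,x^1)\le H(x^0,x^1)$ gives
\[
\Pi(y)\le\Pi(x^0)-2\kappa\|y-x^0\|_1,
\]
and the symmetric bound holds on $C\cap B^+$. Thus $x^0$ and $x^1$ are the only maximizers of $\Pi$ on $C$. Moreover, with $\sigma_l:=\operatorname{sign}(x^1_l-x^0_l)$,
\begin{equation}
\sigma_l\,\partial_l\Pi(x^0)\le-2\kappa,\qquad\sigma_l\,\partial_l\Pi(x^1)\ge2\kappa\qquad\text{whenever }\sigma_l\ne0.
\label{eq:grad}
\end{equation}

The two points may have the same market shares, so we perturb them. Choose rational $y^0,y^1\in Y$ close to $x^0,x^1$, with $y^0_l=y^1_l$ whenever $\sigma_l=0$, and with $P_j(y^0)\ne P_j(y^1)$. By Assumption~2, the last condition can be met by adjusting $y^0_k$. Replace $(\phi,\psi)$ by nearby rational values.

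Next we restore the tie. The difference between the profits at $y^1$ and $y^0$ is linear in $(\phi,\psi)$, and it tends to $0$ with the size of the perturbation. If $P_j(x^0)\ne P_j(x^1)$, then its coefficient on $\psi_j$ has a nonzero limit. Otherwise its coefficient on $\phi_k$ tends to $(x^1_k-x^0_k)P_j(x^0)>0$. In either case, an adjustment of one parameter, which also tends to $0$, makes the two profits equal. Call the new profit function $\tilde\Pi$, and let $B$ be the box spanned by $y^0$ and $y^1$.

By continuity of the derivatives, there are fixed open balls around $x^0$ and $x^1$ on which \eqref{eq:grad} holds for $\tilde\Pi$, with $\kappa$ in place of $2\kappa$, for all small perturbations. Integrating along segments from $y^0$ and $y^1$ proves \eqref{eq:sharp} for the points of $B$ in these balls. On the rest of $C$, the function $\Pi$ is bounded away from $\Pi(x^0)$. By uniform continuity, for small perturbations $\tilde\Pi$ stays a positive amount below $\tilde\Pi(y^0)$ on the rest of $B$. So \eqref{eq:sharp} holds on all of $B$ after $\kappa$ is decreased. Finally, exchange the names of $y^0$ and $y^1$ if necessary.
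\end{proof}

We record two consequences of this construction. First, all entries of $(\phi,\psi)$ but one are rational, and the remaining one is the unique solution of the linear equation $\Pi(y^0)=\Pi(y^1)$. Second, if $B'$ is an axis-parallel segment, then $P_j(x^0)\ne P_j(x^1)$, so a rational $\phi$ can be left unchanged.

In the remaining proofs we use the notation
\begin{equation}
p:=P_j(y^0),\qquad\Delta:=P_j(y^1)-p>0,\qquad s(y):=\frac{P_j(y)-p}{\Delta},
\label{eq:s}
\end{equation}
and we let $L>0$ be a Lipschitz constant of $s$ for the norm $\|\cdot\|_1$. Note that $s(y^0)=0$ and $s(y^1)=1$, and that lowering $\psi_j$ by $\eta/\Delta$ adds $\eta s(y)$ and a constant to the profit.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Statements (a)--(d) are equivalent.}

\begin{proof}
Assume (a). By Lemma~\ref{lem:lift}, the set in (b) equals
\[
\{(d,\pi):\ \pi\le\phi\cdot u-\psi\cdot d\text{ for some }(d,u,w)\in\mathcal S(B)\},
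\]
which is convex. For (d), an optimal solution exists by compactness. Average its pairs $(P(y_t),\Pi(y_t))$ with weights proportional to $\lambda_t$, and apply (b).

For (c), let $y,y'\in B$ with $\Pi(y')>\Pi(y)$. Combine their lifts with weights $1-\tau$ and $\tau$, and let $y^\tau$ be the point recovered in Lemma~\ref{lem:lift}. Then $\Pi(y^\tau)>\Pi(y)$ for $0<\tau\le1$. By \eqref{eq:recover}, any limit point $\hat y$ of $y^\tau$ as $\tau\downarrow0$ satisfies $\hat y\ge y$ and $\omega_g(\hat y_g)=\omega_g(y_g)$ for all $g$. Strict monotonicity gives $\hat y=y$. So $y$ is not a local maximum.

Now assume that (a) fails, and take the instance given by Lemmas~\ref{lem:rigid} and~\ref{lem:twin}.
\begin{itemize}
\item Only $y^0$ and $y^1$ earn $\Pi^*$, so the midpoint of $(P(y^0),\Pi^*)$ and $(P(y^1),\Pi^*)$ is not in the set in (b). Thus (b) fails.
\item Lower $\psi_j$ by $\eta/\Delta$, where $0<\eta<\kappa/L$. By \eqref{eq:sharp}, $y^0$ remains a strict local maximum, but $y^1$ is better. Thus (c) fails.
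\item Take $T=2$ and $\lambda_1=\lambda_2=1$, and lower $\psi_j$ by $1$. Impose the resource constraint $P_j(y_1)+P_j(y_2)\le2p+\Delta$. The profit is at most $2\Pi^*+2p+\Delta$, with equality if and only if $\{y_1,y_2\}=\{y^0,y^1\}$. Thus (d) fails.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{sec:proofhard}

\emph{\FP{} has an approximation scheme under a CMC model, and is hard under every other model.}

\begin{proof}
Since $P$ is fixed and uniformly continuous, an algorithm can approximate it to any fixed accuracy from a finite table.

\medskip\noindent
\emph{Part 1.} Choose a rational $\delta>0$ with $(1+\delta)^2\le1+\varepsilon$. Cover $Y$ by finitely many closed rational cubes $C$, each with a rational vector $\tilde P^C$ such that $\tilde P^C\le P(y)\le(1+\delta)\tilde P^C$ on $C\cap Y$. For each cube that meets $B_t$, let $y^{tC}$ be the upper corner of $C\cap B_t$. Let $\pi^{tC}$ be the profit computed with the margins at $y^{tC}$ and the shares $\tilde P^C$. Margins are nonnegative and increasing, so
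\[
\pi^{tC}\le\Pi_t(y^{tC}),\qquad\Pi_t(y)\le(1+\delta)\pi^{tC}\quad\forall\ y\in C\cap B_t.
\]

Solve the following linear program. For each $t$, choose a convex combination $(\bar d_t,\bar\pi_t)$ of the pairs $(\tilde P^C,\pi^{tC})$. Maximize $\sum_t\lambda_t\bar\pi_t$ subject to the resource constraints on the shares $\bar d_t$. The cubes containing an optimal solution of \FP{} show that the value is at least $\mathrm{OPT}/(1+\delta)$.

Apply Theorem~\ref{thm:main}(b) to the same convex combination of the pairs $(P(y^{tC}),\Pi_t(y^{tC}))$. It gives a $y\in B_t$ with $P(y)\le(1+\delta)\bar d_t$ and $\Pi_t(y)\ge\bar\pi_t$. A cube containing $y$ satisfies $\tilde P^C\le(1+\delta)\bar d_t$ and $\pi^{tC}\ge\bar\pi_t/(1+\delta)$. Find a cube with these two properties by enumeration, and output $y_t=y^{tC}$. This solution uses at most $(1+\delta)^2b_r$ of each resource and earns at least $\mathrm{OPT}/(1+\delta)^2$.

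\medskip\noindent
\emph{Part 2.} There is a constant $\gamma>0$ such that, in graphs of maximum degree $3$, it is NP-hard to find an independent set of at least $1-\gamma$ times the maximum size \citep{AK00}. Consider such a graph, with $n$ vertices and independence number $\alpha\ge n/4$.

Take the instance of Lemma~\ref{lem:twin}, with the notation \eqref{eq:s}, and set $\eta:=\kappa/(2L)$. Every real $s$ satisfies $s-\mathbf 1\{s>2/3\}\le2\min\{|s|,|s-1|\}$. Also, $\min\{|s(y)|,|s(y)-1|\}\le L\dist(y)$. So \eqref{eq:sharp} gives
\begin{equation}
\Pi(y)+\eta s(y)\le\Pi^*+\eta\,\mathbf 1\{s(y)>2/3\}\qquad\forall\ y\in B.
\label{eq:round}
\end{equation}
Let $N(y):=\sum_iP_i(y)$ and $N^*:=N(y^0)+N(y^1)$. Choose $m>0$ so large that lowering every cost by $m$ makes all margins at least $1$ on $B$.

For each vertex $v$ create two periods, $v$ and $v'$, each with box $B$ and one expected arrival. In both, lower every cost by $m$. In period $v$, lower $\psi_j$ by a further $\eta/\Delta$. Impose the resource constraints
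\begin{align*}
N(y_v)+N(y_{v'})&\le N^*&&\text{for each vertex }v,\\
P_j(y_u)+P_j(y_v)&\le2p+\Delta&&\text{for each edge }uv.
\end{align*}
The edge constraint says that $s(y_u)+s(y_v)\le1$. The two periods of $v$ together earn
\begin{equation}
\Pi(y_v)+\eta s(y_v)+\Pi(y_{v'})+m\big(N(y_v)+N(y_{v'})\big)+\eta p/\Delta.
\label{eq:pair}
\end{equation}
To make the data rational, round each capacity up by at most $\varepsilon$. Round the slopes and costs so that the profit of each period changes by at most $\varepsilon$ and the slopes and margins stay positive. These finitely many numbers do not depend on the graph. Below, the constants in $O(\cdot)$ depend on neither the graph nor $\varepsilon$.

Let $\Gamma:=2\Pi^*+mN^*+\eta p/\Delta$. Set $(y_v,y_{v'})=(y^1,y^0)$ on a maximum independent set and $(y^0,y^1)$ elsewhere. This solution is feasible, so $\mathrm{OPT}\ge n\Gamma+\eta\alpha-2\varepsilon n$. Hence every $\varepsilon$-solution earns at least $n\Gamma+\eta\alpha-O(\varepsilon n)$.

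Given an $\varepsilon$-solution, let $I:=\{v:s(y_v)>2/3\}$. By \eqref{eq:round}, \eqref{eq:pair} and the vertex constraints, it earns at most $n\Gamma+\eta|I|+O(\varepsilon n)$. Therefore $|I|\ge\alpha-O(\varepsilon n)$. Also, $s(y_u)+s(y_v)\le1+O(\varepsilon)$ on every edge. Fix $\varepsilon$ so small that $|I|\ge(1-\gamma)\alpha$ and these sums are at most $6/5$. Then $I':=\{v:s(y_v)>3/5\}$ is independent. By evaluating $s$ to accuracy $1/30$, we can compute a set between $I$ and $I'$. It is an independent set of size at least $(1-\gamma)\alpha$.

\medskip\noindent
\emph{Part 3.} We reduce from the NP-complete problem \textsc{Partition}: given positive integers $\lambda_1,\dots,\lambda_T$ with sum $\Lambda$, decide whether some of them sum to $\Lambda/2$. Use these integers as arrival rates. In every period use the instance of Lemma~\ref{lem:twin}, with $\psi_j$ lowered by $1/\Delta$. Let product $j$ alone use the resource, one unit per sale, and let the capacity be $\Lambda(p+\Delta/2)$. Define
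\[
S:=\sum_t\lambda_ts(y_t)-\frac\Lambda2,\qquad E:=\sum_t\lambda_t\dist(y_t),\qquad V:=\Lambda\Big(\Pi^*+\frac p\Delta+\frac12\Big).
\]
The resource constraint is $S\le0$, and by \eqref{eq:sharp} the profit is at most $V+S-\kappa E$. If a partition exists, then the value $V$ is attained. If not, rounding each $y_t$ to the nearer of $y^0$ and $y^1$ shows that $|S|+LE\ge1/2$. In that case $|S|+\kappa E\ge c:=\min\{1,\kappa/L\}/2$.

Let $\delta:=c/8$. Round the capacity up, so that the constraint becomes $S\le\delta'$ with $0\le\delta'\le\delta$. Round the slopes and costs so that the total profit changes by at most $\delta$. Every feasible solution now has $S\le2\delta-|S|$. So the optimal value is at least $V-\delta$ if a partition exists, and at most $V+3\delta-c=V-5\delta$ if not.

It remains to check the running time. The rounded data, and $V$ to within $\delta/2$, require the fixed numbers $\phi,\psi,\Pi^*,p,\Delta$ to $O(\log\Lambda)$ bits. By Section~\ref{sec:prooftwin}, these numbers are fixed rational functions of $P(y^0)$ and $P(y^1)$ with rational coefficients, so they can be computed in polynomial time. An estimate of the optimal value to within $\delta$ therefore decides \textsc{Partition}.
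\end{proof}

\subsection{Proof of Theorem~\ref{thm:rum}}

\emph{An additive random utility model is either MNL or hard for pricing instances.}

\begin{proof}
MNL models are CMC models by Section~\ref{sec:remarks}.

Suppose that $P$ maps every axis-parallel line of $\R^J$ into a line. Let $P_0:=1-\sum_jP_j>0$. As $y_i\to-\infty$ we have $P(y)\to e_i$, so the line traced by varying $y_i$ passes through $e_i$. Both $P_0$ and $P_j$, for $j\ne i$, are affine functions of $P$ that vanish at $e_i$. Hence $P_j/P_0$ does not depend on $y_i$. It follows that $P_j=A_j(y_j)/(1+\sum_iA_i(y_i))$ for positive differentiable functions $A_j$.

By dominated convergence, $-P$ is the gradient of
\[
y\mapsto\mathbb E\Big[\max\{0,\max_j(\xi_j-y_j)\}-\max\{0,\max_j\xi_j\}\Big].
\]
So $\partial_iP_j=\partial_jP_i$, which means that $A_i'(y_i)/A_i(y_i)=A_j'(y_j)/A_j(y_j)$ for all $y$ and all $i\ne j$. These ratios therefore equal a common constant $-\beta$, and $\beta>0$ by Assumption~2. Thus $P$ is an MNL model.

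Consequently, if $P$ is not an MNL model, then there are three points on an axis-parallel segment whose images are not collinear. Let $Y$ be a box containing them. If $P$ is real analytic, then every box $Y$ contains such a triple. Indeed, collinearity is the vanishing of certain determinants that are analytic in the base point and the two displacements, and an analytic function that vanishes on an open set vanishes identically.

As in Step~1 of Section~\ref{sec:proofrigid}, some linear function of $P$ has a valley on this segment. The valley persists when we add $\tau\sum_jy_jP_j$ for small $\tau>0$. Dividing by $\tau$ gives a pricing instance with a valley on an axis-parallel segment. As noted in Section~\ref{sec:prooftwin}, Lemma~\ref{lem:twin} then yields a pricing instance. The counterexamples to (b)--(d) and both reductions alter only its costs, so they are pricing instances as well. In particular, $P$ is not a CMC model on $Y$.
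\end{proof}

\end{document}
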